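# Beyond the Gibbs Classifier: Minimax Aggregation of Planar Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predicting binary labels on the unit square, or on a pixel grid known in advance, using the ensemble of all classifiers with short decision boundaries. From $m$ labeled examples, a single confidence-rated rule achieves error at most $\mathrm{err}(A)+C(1+\mathrm{Per}(A))\sqrt{\log m/m}$ simultaneously for all sets $A$. Nothing is assumed about the labels or the topology of $A$. This rate is optimal up to a constant, and the lower bound already holds for monotone sets. In contrast, every Gibbs classifier over the ensemble has worst-case excess error of order at least $(\log m)^{3/4}/\sqrt m$.

## 1 Introduction

When test data are known in advance, their geometry supplies a natural ensemble: the labelings that cut few edges of a neighborhood graph. One can predict with a minimum cut [3], or poll many small cuts, as PAC-Bayes analysis suggests [4]. This paper determines how well such an ensemble can be aggregated in the plane.

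Balsubramani and Freund [1] treat aggregation as a zero-sum game. They show that the Gibbs classifier, which follows a random member of the ensemble, need not be minimax optimal. Their game summarizes the ensemble by its average vote and takes an error bound as given. They suggest two ways forward: using the full structure of the ensemble's predictions, pursued in [2], and sharpening the error bound by generic chaining [5]. We put the training sample inside the game and ask whether that structure lets a predictor learn faster than *every* Gibbs classifier.

For planar cuts it does. A Gibbs classifier is defeated by faint label bias spread over the whole square: some short boundary collects much of it by chance, and the sample cannot tell which. But a predictor that may leave the ensemble profits from such bias. Nature must therefore confine the bias to the vicinity of the best boundary, where it reveals that boundary unless it is extremely faint. Making this precise gives our contributions:

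- A rule that competes with all sets of finite perimeter at once, at a price of order $\sqrt{\log m/m}$ per unit of perimeter.
- Matching lower bounds. These determine the agnostic minimax rate up to constants for finite-perimeter sets, box-counting classes and monotone classifiers.
- A proof that no choice of posterior attains this rate, so minimum cuts and empirical risk minimization are suboptimal too.

## 2 Preliminaries

1. **Test domain:** The square $\Omega=[0,1)^2$, with the uniform distribution.
2. **Nature:** Nature chooses a measurable $z:\Omega\to[-1,1]$. The training set consists of $m$ independent pairs $(X,Y)$, with $X$ uniform, $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X]=z(X)$.
3. **Predictor:** The predictor outputs $p:\Omega\to[0,1]$, its probability of predicting $+1$. Its error is $\mathrm{err}(p)=\Pr(Y=1)-\int zp$. We identify a set $A$ with the classifier $1_A$.
4. **Ensembles:** The perimeter $\mathrm{Per}(A)$ is the total variation of $1_A$ in the open square, and $\mathcal H_k=\{A:\mathrm{Per}(A)\le k\}$. The monotone sets $\mathcal M\subset\mathcal H_2$ are those closed under decreasing either coordinate.
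5. **Gibbs classifier over $\mathcal H$:** Any rule $p=\mathbb E_{A\sim\mathbf q}1_A$, where the distribution $\mathbf q$ on $\mathcal H$ may depend arbitrarily on the data.

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The Aggregation Game

The predictor minimizes its worst-case excess error, so the value of the game is

$$V_m(\mathcal H)=\inf_{\hat p}\ \sup_z\ \Big(\mathbb E\,\mathrm{err}(\hat p)-\inf_{A\in\mathcal H}\mathrm{err}(A)\Big).$$

Write $V_m^{\rm Gibbs}(\mathcal H)$ for the value when $\hat p$ must be a Gibbs classifier over $\mathcal H$.

### 3.1 Value of the Game

**Theorem 1.** *For every $m\ge2$ there is a rule $\hat p$ such that for every $z$, with probability at least $1-1/m$, all measurable $A\subseteq\Omega$ satisfy*

$$\mathrm{err}(\hat p)\le \mathrm{err}(A)+C\,(1+\mathrm{Per}(A))\sqrt{\frac{\log m}{m}}.$$

**Theorem 2.** *For all sufficiently large $m$ and every $\mathcal H\supseteq\mathcal M$,*

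$$V_m(\mathcal H)\ge c\sqrt{\frac{\log m}{m}},\qquad V_m^{\rm Gibbs}(\mathcal H)\ge c\,\frac{(\log m)^{3/4}}{\sqrt m}.$$

*For $\mathcal H=\mathcal H_k$ with $4\le k\le m^{1/8}$, both bounds hold with an additional factor $k$.*

**Corollary 3.** *In that range, $V_m(\mathcal H_k)=\Theta(k\sqrt{\log m/m})$. For fixed $k$, every ensemble with $\mathcal M\subseteq\mathcal H\subseteq\mathcal H_k$ has $V_m(\mathcal H)=\Theta(\sqrt{\log m/m})$.*

Section 4 derives Theorem 1 from four lemmas. The remaining proofs are in the appendices.

### 3.2 Discussion

Theorem 1 covers transduction on an $n\times n$ grid with training pixels drawn uniformly. Place each training point uniformly within its pixel, and average $\hat p$ over pixels. A cut of $K$ edges has perimeter $K/n$.

Corollary 3 covers the box-counting class of Scott and Nowak [9]: sets whose boundary meets at most $\kappa n$ cells of every $n\times n$ grid. These have perimeter at most $4\kappa$, and they include $\mathcal M$ when $\kappa$ is large enough. The rates in [9] are determined up to logarithms, assuming that the Bayes classifier is in the class. Our upper bound does not need that assumption, and our lower bound does not impose it.

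Planar boundaries are a critical case of classical theory. The $L_1$ entropy of $\mathcal M$ is of order $\epsilon^{-1}$. Matching rates are available for entropy exponents below one [6, 7] and, under margin conditions, above one [8]. The latter work leaves a logarithmic gap at exponent one. For $\mathcal M$, the entropy lower bound is $m^{-1/2}$, while the exact rate of uniform convergence is $(\log m)^{3/4}/\sqrt m$ [10, 11]. See [12] for the same exponent with general lattice boundaries. The minimax rate lies strictly between these two.

Proper learners are also known to be suboptimal in distribution-free learning when the best error is small [13, 14]. The separation here holds for one fixed ensemble and one fixed marginal.

## 4 A Minimax Optimal Prediction Rule

We may assume $m$ is large. Let $L$ be the largest integer with $L4^L\le m$, and put

$$\lambda=\sqrt L,\qquad \eta=e^{-(\log L)^2},\qquad \delta=\eta/L^2,\qquad \theta(\phi)=\sqrt m\int z\phi .$$

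Note that $\lambda\le\sqrt m\,2^{-L}\le3\lambda$. A *square* is a dyadic subsquare $P$ of $\Omega$ with side $s(P)\ge2^{-L}$. A *grid set* is a union of squares. "W.h.p." means with probability at least $1-m^{-K}$, where adjusting constants makes $K$ as large as needed.

Draw $\mathrm{Poisson}(m/2)$ examples, which w.h.p. does not exhaust the training set. Split them into independent Poisson samples: $S',S'',S'''$ of mean size $m/8$, and $S_0,S_1,\dots$ of mean sizes $\rho_rm$, where $\rho_r=2^{-r}/16$.

A sample of mean size $\rho m$ gives the unbiased estimate $\hat\theta(\phi)=(\rho\sqrt m)^{-1}\sum Y\phi(X)$, with variance $\|\phi\|_2^2/\rho$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$|\hat\theta(\phi)-\theta(\phi)|\le C\Big(\|\phi\|_2\sqrt{x/\rho}+\|\phi\|_\infty\, x/(\rho\sqrt m)\Big).\tag{1}$$

In particular, w.h.p. the estimate from $S'$ satisfies

$$|\hat\theta'(P)-\theta(P)|\le C_1\lambda s(P)\quad\text{for all squares }P.\tag{2}$$

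A *graph set* is $\{(u,t):t\le f(u)\}$ with $f$ 2-Lipschitz, or its image under a symmetry of $\Omega$. We describe everything for the first orientation. For a dyadic interval $J$, let $t_J$ be the largest multiple of $|J|$ not exceeding $\inf_Jf$, and put

$$T_J=[\,t_J-3|J|,\ t_J+3|J|\,).$$

The *tube* of $f$ consists of the six squares forming $J\times T_J$, for each $J$. If $J$ is a half of $I$, then $t_J-t_I\in\{0,1,2,3\}|J|$. So $T_J\subseteq T_I$, and parents of tube squares are tube squares.

### 4.1 The Algorithm and Its Analysis

The first lemma shows that signal along an unknown curve is detectable below the threshold of uniform convergence.

**Lemma 4.** *Fix a square $P$ and a set $U\subseteq P$. There is a test, using $S''$ and $S_0,S_1,\dots$, which w.h.p. does one of the following.*

1. *It returns a **witness**: a sign $\sigma$ and a function $\phi:U\to[0,1]$ with $\sigma\theta(\phi)\ge\eta s(P)$.*
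2. *It returns nothing, and every tube satisfies $\sum_R|\theta(R\cap U)|\le C\lambda s(P)$, summing over its squares $R\subseteq P$.*

**Algorithm:**

1. *Set aside concentrated signal.* Process the squares from small to large, declaring some *loud*. Let $U_P$ be $P$ minus the loud squares strictly inside it, and let $\ell(P)$ be the total side of the maximal ones. Call $P$ a *seed* if $|\hat\theta'(U_P)|\ge4C_1\lambda s(P)$. It is loud if it is a seed or $\ell(P)\ge s(P)$. A seed receives the witness $(\operatorname{sgn}\hat\theta'(U_P),1_{U_P})$.

2. *Mark.* On every non-seed square, run Lemma 4 with $U=U_P$. Give $P$ the mark $\sigma$ if it has a witness of sign $\sigma$, or if every cover of the $\sigma$-seeds in $P$ has total side at least $s(P)/(2L)$. A cover is a family of squares such that each of these seeds lies inside a member. A square may receive both marks.

3. *Correct.* For a grid set $A$, let $a_P\in\{0,1\}$ be the majority value of $1_A$ on $P$. The sign $+$ *contradicts* $A$ at $P$ if $a_P=0$, and the sign $-$ does so if $a_P=1$. A witness $(\sigma_P,\phi_P)$ is *usable* if its sign contradicts $A$ and the perimeter inside $P$ satisfies $\mathrm{Per}(A;P)\le\delta s(P)$. Put
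$$\Xi(A)=\sum_{\rm usable}s(P),\qquad p_A=1_A+\frac1{L+1}\sum_{\rm usable}1_{U_P}\,(a_P+\sigma_P\phi_P-1_A).$$
Each point lies in $L+1$ squares, so $p_A$ takes values in $[0,1]$.

4. *Select.* With $\hat E$ and $C_2$ from Lemma 7, output $p_A$ for the grid set maximizing
$$\mathrm{score}(A)=\hat E(A)-C_2\lambda(1+\mathrm{Per}(A))+\delta\,\Xi(A).$$

**Analysis:** Marks that contradict $A$ can be turned into profit, and unmarked squares are easy to handle.

**Lemma 5.** *W.h.p., the following hold for all grid sets $A$ and squares $P$.*

1. *$\theta(p_A)\ge\theta(A)+2\delta\,\Xi(A)$.*
2. *The squares with a mark contradicting $A$ have total side at most $CL^2(\Xi(A)+\mathrm{Per}(A)/\delta)$.*
3. *If $P$ is unmarked and $B\subseteq P$ is a disjoint union of squares of one tube, then $|\theta(B)-\hat\theta'(B\setminus U_P)|\le C\lambda s(P)$.*

A deterministic lemma reduces arbitrary topology to graphs. In a family of squares, the *children* of $Q$ are the maximal members strictly inside $Q$. Write $\Omega_Q$ for $Q$ minus its children.

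**Lemma 6.** *Every grid set $A$ admits a family of squares $\mathcal T\ni\Omega$ and graph sets $A_Q$, for $Q\in\mathcal T$, such that $\tilde A=\bigcup_Q(A_Q\cap\Omega_Q)$ satisfies*

$$\sum_{Q\in\mathcal T}s(Q)+2^L|A\triangle\tilde A|\le C(1+\mathrm{Per}(A)).$$

*The graph of $A_Q$ passes within $Cs(Q)$ of $Q$. Any square of its tube that lies in $Q$ and has the same base as a child of $Q$ is contained in a child of $Q$.*

Finally, when few marks contradict $A$, the marks locate its boundary.

**Lemma 7.** *There are estimates $\hat E(A)$ such that w.h.p., for all grid sets $A$,*

$$|\hat E(A)-\theta(A)|\le C_2\lambda(1+\mathrm{Per}(A))+\delta\,\Xi(A).$$

*Proof of Theorem 1.* Lemmas 5 and 7 give

$$\theta(p_A)\ge\mathrm{score}(A)\ge\theta(A)-2C_2\lambda(1+\mathrm{Per}(A)).$$

Maximizing the score and dividing by $\sqrt m$ proves the theorem for grid sets.

For general $A$, take its majority label on each smallest square. By the Poincaré inequality this changes an area of at most $C2^{-L}\mathrm{Per}(A)$. The same inequality, applied to adjacent squares with different labels, bounds the new perimeter by $C\,\mathrm{Per}(A)$. ∎

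### 4.2 Discussion

The proof uses the marginal only through (1) and the boundedness of $z$. So Theorem 1 extends to unknown marginals with a given density bound: replace $z$ by $z$ times the density, and let $C$ depend on that bound. The constants are large, and Step 4 is an exhaustive search.

Several ideas have antecedents. Kothari and Livni [15] turn detection into improper learning, at polynomial cost in samples. The repeated squaring in Lemma 4 is suggested by marginally relevant disorder in polymer models [16]. Lemma 6 is in the spirit of Jones [17], with greedy surgery as in Young [18]. Lemma 7 adapts the halving algorithm. The first lower bound combines a multiscale curve like Shor's [10] with the second-moment approach to hidden trails [19].

## 5 Conclusion

We have determined the value of the aggregation game for planar cuts up to constants. Attaining it requires leaving the convex hull of the ensemble. Wherever a classifier's error is hard to estimate, our rule finds a correction worth more than the uncertainty. It remains open whether this can be done in polynomial time, and what the value is on other graphs.

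## References

[1] A. Balsubramani, Y. Freund. PAC-Bayes with minimax for confidence-rated transduction. arXiv:1501.03838, 2015.

[2] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

[3] A. Blum, S. Chawla. Learning from labeled and unlabeled data using graph mincuts. ICML, 2001.

[4] A. Blum, J. Lafferty, M. Rwebangira, R. Reddy. Semi-supervised learning using randomized mincuts. ICML, 2004.

[5] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.

[6] E. Mammen, A. Tsybakov. Smooth discrimination analysis. Ann. Statist., 1999.

[7] P. Massart, É. Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.

[8] Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. Ann. Statist., 2021.

[9] C. Scott, R. Nowak. Minimax-optimal classification with dyadic decision trees. IEEE Trans. Inform. Theory, 2006.

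[10] P. Shor. The average-case analysis of some on-line algorithms for bin packing. Combinatorica, 1986.

[11] T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica, 1989.

[12] J. Ding, M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. Duke Math. J., 2023.

[13] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.

[14] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[15] P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018.

[16] G. Giacomin, H. Lacoin, F. Toninelli. Marginal relevance of disorder for pinning models. Comm. Pure Appl. Math., 2010.

[17] P. Jones. Rectifiable sets and the traveling salesman problem. Invent. Math., 1990.

[18] R. Young. Quantitative nonorientability of embedded cycles. Geom. Funct. Anal., 2018.

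[19] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist., 2008.

## Appendix A: Proofs for the Prediction Rule

Fix a square $P$ of side $s$. A *slice* of depth $j$ is a set of $n=\beta2^j\ge1$ squares of side $s2^{-j}$ from one tube, lying over the base of $P$ and within $Cs$ of $P$. Thus $\beta\le6$.

List its squares from left to right, and record the first position and the successive differences. This gives a vector in $\mathbb Z^{2n}$ of $\ell_1$ norm $O(2^j)$. Hence there are at most $(C/\beta)^{2n}$ such slices.

Now take any fixed family of at most $(CK/\beta)^{2n}$ functions, where $K\ge1$, with $\|\phi\|_2\le Cs2^{-j}\sqrt n$ and $\|\phi\|_\infty\le s2^{L-j}$. Apply (1) with $\rho=1/8$ and $x=C(n\log(20K/\beta)+L)$. W.h.p., the whole family satisfies

$$|\hat\theta(\phi)-\theta(\phi)|\le Cs\Big(\beta\log\frac{20K}\beta+\lambda\sqrt{\beta2^{-j}}\Big).\tag{3}$$

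### Proof of Lemma 4

Let $s=s(P)$. Depths relative to $P$ range from $0$ to $L_P=L+\log_2s$. Put $r_*=\lceil\log_2\log_2L\rceil$, $d=\lceil20\log_2L\rceil$ and $M=L^{3r_*/2}$.

**Weights.** Consider each power of two $D\ge\lambda$ for which the band of depths $W_0=(D,2D]\cap[0,L_P-\lambda]$ is nonempty. Set $D_0=D$. For $1\le r\le r_*$, let $W_r$ consist of $D_r=D2^{-r-2}$ consecutive depths, with $\max W_r=\min W_{r-1}-d$. These bands lie in $(D/2,D]$.

We construct weights $w_r$ supported on $U$, with mean square at most one on every square of depth at most $\max W_r$. Start with $w_0=1_U$. Given $w_r$, use the sample $S_r$ to define, for squares $R\subseteq P$ with depth in $W_r$,

$$c_R=\frac{\sqrt{\rho_r}\,\theta(w_r1_R)}{s(R)},\qquad y_R=\frac{\sqrt{\rho_r}\,\hat\theta(w_r1_R)}{s(R)},\qquad v=\frac1{\sqrt{D_r}}\sum_R[y_R]1_R .$$

Here $[\cdot]$ clips to $[-L,L]$. Call the squares of depth $\max W_{r+1}$ *blocks*, and let $b$ be their side. On a block $B$, put $w_{r+1}=w_rv/N_B$, where $N_B$ is the larger of a constant $C_3\ge1$ and the root mean square of $v$ on $B$.

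Since $v$ is constant on squares of depth $\max W_r$, the mean square condition is preserved. Since $|v|\le L^{3/2}$, all weights are bounded by $M\le2^\lambda$.

**The test.** Using $S''$, examine each function $\phi=w^\pm1_{\cup S}$, where $S$ is a slice inside $P$. We take $w=1_U$ at every depth, and $w=w_r$ at depths in $W_r$. If $|\hat\theta(\phi)|$ exceeds the bound (3), with $K=1$, by $sL^{-2}$, return its sign and $\phi/M$. W.h.p. this is a witness.

Suppose nothing is returned. Splitting slices by sign gives

$$\sum_{R\in S}|\theta(w1_R)|\le Cs\Big(\beta\log\frac{20}\beta+\lambda\sqrt{\beta2^{-j}}+L^{-2}\Big).\tag{4}$$

Fix a tube. Let $\gamma_j(w)=s^{-1}\sum|\theta(w1_R)|$, summing over its squares of depth $j$ in $P$. By (4), $\gamma_j\le C(1+\lambda2^{-j/2})$. So the first $2\lambda$ and last $\lambda$ depths contribute $O(\lambda)$ to $\sum_j\gamma_j(1_U)$. Define

$$x_r=D_r^{-1/2}\sum_{j\in W_r}\gamma_j(w_r).$$

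It suffices to prove $x_0\le C$, because $\sum_D\sqrt D=O(\lambda)$. We show that each round essentially squares $x_r$.

**Concentration in round $r$.** Condition on $w_r$. Put $h_R=\min(c_R^2,L^2)$ and $H(E)=\sum_{R\subseteq E}h_Rs(R)$, over depths in $W_r$. A block is *hot* if $H(B)>2^db$, and *cold* otherwise. The following statements do not involve the tube, and hold w.h.p.

(i) All $|y_R-c_R|\le L/4$. This follows from (1), since $\sqrt m\,s(R)\ge2^\lambda$.

(ii) If $E$ is a block, or the union of the cold blocks in a square, then

$$\sum_{R\subseteq E}[y_R]\,c_R\,s(R)\ge H(E)/8-L^{-3}b.$$

Indeed, by (i), a term with $|c_R|>L/2$ is at least $h_Rs(R)/8$. The other terms are unclipped. They sum to $\sqrt{\rho_r}\,\hat\theta(w_rF)$, where $F=\sum c_R1_R$ over those terms, and this has mean $H'=\sum c_R^2s(R)$. We have $\|w_rF\|_2^2\le L2^{-d}bH'$ and $\|w_rF\|_\infty\le ML^2$. So (1) bounds the deviation by $H'/2+L^{-3}b$.

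(iii) The mean square of $v$ on each block $B$ is at most $C(1+2^{-d}H(B)/b)$.

To see this, fix a point $x$, and let $Z=\sum(y_R-c_R)$ over $R\ni x$ with $|c_R|\le L/2$. Then $\mathbb EZ^2\le\sum_{i,j\in W_r}2^{-|i-j|}\le3D_r$. Under (i),

$$|\sqrt{D_r}\,v(x)-Z|\le2\sum_{R\ni x}\sqrt{h_R}.$$

The right side has mean square at most $4D_r2^{-d}H(B)/b$ on $B$. As $v^2\le L^3$ always, this proves (iii) in expectation. The mean square of $v$ is an average of $4^d$ independent variables in $[0,L^3]$, so Hoeffding's inequality gives (iii).

**Squaring.** By (iii), we can choose $C_3$ so that $N_B=C_3$ on cold blocks. Let $H_{\rm tube}$ be $H$ restricted to tube squares. Then $H_{\rm tube}(B)\le6L^3b\le2^db$. For a square $E$ with depth in $W_{r+1}$,

$$\sqrt{\rho_rD_r}\;\theta(w_{r+1}1_E)=\sum_{B\subseteq E}\frac1{N_B}\sum_{R\subseteq B}[y_R]c_Rs(R)\ \ge\ cH_{\rm tube}(E)-L^{-3}s(E).\tag{5}$$

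Here (ii) handles the cold blocks together. By (ii) and (iii), each hot block contributes at least $c\sqrt{2^dbH(B)}\ge c2^db$.

At any depth in $W_r$, the tube squares with $|c_R|>L$, if there are any, form a slice. For it, (4) gives $L\beta\le C(\beta\log(20/\beta)+L^{-2})$. Hence $\beta\le L^{-2}$, and these squares contribute at most $1/L$ to $\gamma_j$.

If $x_r\ge2$, Cauchy–Schwarz over the remaining tube squares therefore gives $H_{\rm tube}(P)\ge\rho_rsx_r^2/24$. Summing (5) over the tube squares in $P$ with depths in $W_{r+1}$ yields

$$x_{r+1}\ge c_12^{-r/2}x_r^2$$

for an absolute $c_1\in(0,1]$. So $\tilde x_r=c_12^{-(r+1)/2}x_r$ satisfies $\tilde x_{r+1}\ge\tilde x_r^2$. If $\tilde x_0\ge2$, then $x_{r_*}\ge2^{2^{r_*}}\ge L$, whereas (4) gives $x_{r_*}\le C\lambda$. Thus $x_0\le C$. ∎

### Proof of Lemma 5

The sets $U_P$ depend only on $S'$, so Lemma 4 applies to all of them. Assume its conclusions and (2).

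Each quarter of $P$ contributes at most $s(P)/2$ to $\ell(P)$, so $\ell(P)\le2s(P)$. Hence $|\hat\theta'(U_P)-\theta(U_P)|\le3C_1\lambda s(P)$, and seeds have valid witnesses.

For $R\subsetneq P$, the set $U_P\cap R$ is either empty or equals $U_R$ with $R$ not loud. Therefore $|\theta(U_P\cap R)|\le C\lambda s(R)$. Summing over quarters extends this to $R=P$.

Expand $1_A-a_P$ on $P$ into its mean and its dyadic martingale differences. By the Poincaré inequality, the term associated with $R$ is bounded by $C\,\mathrm{Per}(A;R)/s(R)$. Summing over each level, and then over levels,

$$|\theta(1_{U_P}(1_A-a_P))|\le C\lambda L\,\mathrm{Per}(A;P).$$

For a usable witness this is at most $\eta s(P)/2$, which proves part 1.

For part 2, suppose the mark $\sigma$ of $P$ contradicts $A$. The maximal $R\subseteq P$ with $\mathrm{Per}(A;R)>\delta s(R)$ have total side at most $\mathrm{Per}(A;P)/\delta$. Any subsquare of $P$ not inside one of them has majority $a_P$, because its ancestors in $P$ have minority fraction at most $C\delta$.

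So these $R$, together with the usable squares in $P$, cover all squares in $P$ that have a witness of sign $\sigma$. Their total side is then at least $s(P)/(2L)$. Sum over $P$ at each level, and over levels.

For part 3, induction shows that any cover of the seeds in $P$ has total side at least $s(P)$ if $P$ is loud, and at least $\ell(P)$ otherwise. So an unmarked $P$ has $\ell(P)<s(P)/L$. Its test returned nothing, so $|\theta(B\cap U_P)|\le C\lambda s(P)$.

The part of $B$ in a maximal loud square $R\subsetneq P$ is a disjoint union of squares of total side at most $CLs(R)$. By (2), the error on $B\setminus U_P$ is at most $C\lambda L\,\ell(P)\le C\lambda s(P)$. ∎

### Proof of Lemma 6

Let $r_0=2^{-L}$, and let $\epsilon$ be a small absolute constant. Represent a set by a finite list $\Gamma$ of closed polygons, possibly crossing, as the points of odd total winding number. We start from $A$, with total length at most $\mathrm{Per}(A)+4$.

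**Surgery.** A *shortcut of radius $r$* is a change of $\Gamma$ that alters the set only within a disc of radius $r$ and saves length at least $\epsilon r$. Repeat two operations:

1. Delete all polygons shorter than $r_0$.
2. If polygons remain, perform a shortcut with the least possible radius in $\{r_0,2r_0,4r_0,\dots\}$.

A shortcut exists, since deleting a remaining polygon is one. The process ends at the empty set, and the radii sum to $O(1+\mathrm{Per}(A))$. The first operation affects total area $O(r_0(1+\mathrm{Per}(A)))$, which we write off as error.

**Structure before a shortcut of radius $r$.** By minimality, any change within a disc of radius $\varrho\in[r_0,r/4]$ saves less than $2\epsilon\varrho$. In particular every polygon has length at least $r/4$.

Let $P$ be a square of side $s\le2^{-12}r$. We claim that on $P$ the current set agrees with a graph set outside dyadic subsquares of total side at most $s/2$. This is trivial unless $\Gamma$ meets $P$, say at $x$. Put $\varrho=100s$, and let $\gamma$ be the arc of length $4\varrho$ centered at $x$.

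No other part of $\Gamma$ meets $P$. Otherwise there would be two nonoverlapping arcs of length $2\varrho$ centered in $P$. Their four endpoints lie within $1.02\varrho$ of $x$, and two of them subtend at most a right angle at $x$. Join those two by a chord, and likewise the other two. Replacing the arcs by these chords saves at least $4\varrho-1.02(2+\sqrt2)\varrho>\varrho/2$, a contradiction.

The chord of $\gamma$ has length at least $4\varrho(1-\epsilon)$. If $e$ is its direction, then $\int|\gamma'-e|^2\le8\epsilon\varrho$ in arclength. By the Hardy–Littlewood inequality, the open set $O$ on which the uncentered maximal function of $|\gamma'-e|^2$ exceeds $10^{-4}$ has measure at most $C\epsilon\varrho$.

Replace $\gamma$ by its chord on each component of $O$. The new curve has derivative within $0.01$ of $e$ almost everywhere. It is therefore a 2-Lipschitz graph over a coordinate axis, extending well beyond $P$. The modified set coincides on $P$ with one side of this graph.

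The modification is confined to the convex hulls of the replaced arcs. These can be covered by disjoint dyadic squares of total side at most $8|O|\le s/2$. This proves the claim.

**Assembly.** For each shortcut, cover the part of its disc in $\Omega$ by $O(1)$ squares of side $\min(1,2^{-12}r)$. Apply the claim to them, and recursively to the exceptional subsquares. Squares of side below $r_0$ are written off. This produces squares of total side $O(r)$ and an error of area $O(r_0r)$.

Discard each square contained in the cover of an earlier shortcut. Add $\Omega$, with the empty set, if it is absent.

Consider a point that has not been written off. If no cover contains it, it lies in neither $A$ nor $\tilde A$. Otherwise its label is unchanged until the first shortcut whose cover contains it. Its smallest retained square comes from that shortcut, so the graph set of that square labels it correctly. This proves the displayed bound.

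Finally, truncate each graph to the vertical range of its square $Q$. For each child $Q'$ of $Q$, add the at most six tube squares over the base of $Q'$ that lie in $Q$ but not in a child of $Q$. Give them the graph set $A_Q$. This leaves $\tilde A$ unchanged and multiplies the total side by at most seven. The added squares share the tube of $Q$ and introduce no new bases, so the last assertion holds for them as well as for $Q$. ∎

### Proof of Lemma 7

Fix a decomposition from Lemma 6 for each $A$. Replacing $A$ by $\tilde A$ changes $\theta$ by $O(\lambda(1+\mathrm{Per}(A)))$. We estimate $\theta(A_Q\cap\Omega_Q)$ separately for each $Q\in\mathcal T$.

**Stopping.** Call a dyadic subinterval of the base of $Q$ *terminal* if it has length $2^{-L}$ or is the base of a child of $Q$. Let $B$ be the union of $J\times(-\infty,t_J)$ over the maximal terminal $J$.

By the last assertion of Lemma 6, $B$ and $A_Q$ agree on $\Omega_Q$ up to area $3\cdot2^{-L}s(Q)$. Each child of $Q$ lies inside $B$ or is disjoint from it, so (2) handles its contribution. It remains to estimate $\theta(B\cap Q)$.

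Starting from the base of $Q$, call $J$ *live* if all of the following hold:

- it is not terminal;
- some tube square over $J$ in $Q$ is marked;
- its parent, if any, is live.

Define $B'$ like $B$, using the maximal intervals that are not live. Over such an interval, either $B=B'$ or the tube squares in $Q$ are unmarked. In the latter case $B\setminus B'$ is a disjoint union of smaller tube squares. So Lemma 5(3) estimates $\theta((B\setminus B')\cap Q)$ to within $C\lambda s(Q)$.

It remains to estimate $\theta(B'\cap Q)$. If the base is not live, (2) suffices, so assume it is.

**Predicting the boundary.** Over each interval, rank the $+$ marks in $Q$ from the top and the $-$ marks from the bottom. Let $\nu_J$ be the following measure on heights. A mark on $P\subseteq Q$ places mass

$$\mathrm{rank}^{-2}\,|J\cap\mathrm{base}(P)|/|J|$$

at the bottom of $P$. Each $\nu_J$ has mass at most $4(L+1)$, and is the average of the measures of the two halves of $J$.

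For a pair $(I,t_I)$, define heights recursively, starting with $e_I=t_I$. For $J\subsetneq I$, let $e_J$ be the point within $12|J|$ of its parent's height that is closest to the lowest median of $\nu_J$ restricted to $T_I$. If that measure vanishes, keep the parent's height. The heights at the finest level define a step function $F_{I,t_I}$, which is within $12|J|$ of $e_J$ on $J$. Given $Q$ and the orientation, it depends only on $(I,t_I)$ and the marks.

Declare the base of $Q$ a *reset*. A smaller live $J$, whose nearest reset strict ancestor is $I$, is a reset if $\nu_J(T_J)\le\nu_J(T_I)/2$. If it is not a reset, the median lies in $T_J$, and inductively $e_J\in T_J$. Thus on either half $J$ of a live interval, the current function $F_{I,t_I}$ is within $C|J|$ of $t_J$.

Start from the region under the first $F$. Switch to $F_{J,t_J}$ at each reset $J$, and to the constant $t_J$ at each maximal non-live $J$. Within $Q$, this writes $1_{B'}$ as a sum of pieces. Each piece is bounded by one and has support of area $O(|J|^2)$ over $J$. It is determined by $(J,t_J)$ and one of $O(L)$ choices for its type and for $(I,t_I)$.

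Estimate this sum using $S'''$. Apply (3) with $K=L$ to the pieces at each depth, and let $\beta_j$ be the fraction of depth-$j$ intervals used. Then

$$\sum_j\beta_j\log(20L/\beta_j)\le C\log L\,\Big(1+\sum_j\beta_j\Big).$$

So w.h.p., uniformly in $A$ and $Q$, the error is at most

$$Cs(Q)\,(\lambda+\bar r_Q\log L),\tag{6}$$

where $\bar r_Q$ is the mean number of resets containing a uniform point of the base.

**Counting resets.** Follow the intervals $J$ containing that point. Let $I$ be the latest reset, and $r$ the number of resets after the first. Then $Z=2^r\nu_J(T_I)$ is a nonnegative supermartingale starting at most at $4(L+1)$. Its maximal inequality gives $\mathbb E\log\sup Z\le C\log L$.

At the last live interval, $Z\ge2^r/\mathrm{rank}^2$, where the rank is that of a marked tube square. Let $n_Q$ be the total side of the $+$ marked squares above the tube and the $-$ marked squares below it, over live intervals in $Q$. The mean rank is at most $6+n_Q/s(Q)$. By Jensen's inequality,

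$$\bar r_Q\le C\log L+C\log(6+n_Q/s(Q)).\tag{7}$$

A square counted in $n_Q$ is not contained in a child of $Q$, since its base is live. So it is counted for only one $Q$. Moreover, one of the following holds:

- its mark contradicts $A$;
- children of $Q$ cover a quarter of it, and hence have total side at least half its side;
- $A\triangle\tilde A$ covers a quarter of it.

Summing over levels, Lemmas 5(2) and 6 give

$$\sum_Qn_Q\le CL^2\big(\Xi(A)+(1+\mathrm{Per}(A))/\delta\big).$$

In (7), use $\log x\le\log(1/\epsilon')+\epsilon'x$ with $\epsilon'=\delta^2/L^3$. The errors (6) then sum to at most

$$C(\lambda+\log^3L)(1+\mathrm{Per}(A))+\delta\,\Xi(A).$$

Since $\log^3L=O(\lambda)$, the lemma follows. ∎

## Appendix B: The L ower Bound for All Predictors

We construct a prior under which some monotone set has $\theta$-value of order $\sqrt{\log m}$ on average, while every predictor obtains $O(1)$.

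### The Prior

Use coordinates $u=\frac12+x_1-x_2$ and $t=x_1+x_2-1$. Subgraphs of 1-Lipschitz functions of $u$ are monotone. We work in $0\le u\le1$, $|t|\le\frac12$, and absorb the Jacobian into constants.

In this appendix, set $L=\lfloor\frac14\log_2m\rfloor$, $\alpha=1/(10\sqrt L)$ and $\kappa=c_0L^{-1/4}$, with $c_0$ small. All variables $\xi$ are independent and uniform on $[-1,1]$.

Let $F_0$ be linear with endpoint values $\alpha\xi_0,\alpha\xi_1$. Define

$$F_{j+1}=F_j+\alpha\sum_{|I|=2^{-j}}\xi_I\Lambda_I,\qquad \Lambda_I(u)=\mathrm{dist}(u,I^c).$$

Fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$, and let $\chi_I$ be its rescaling to $I$. Fix a smooth $\Phi$ supported in $[-2,2]$ and equal to $t^4/24$ on $[-1,1]$. Put $\psi=\Phi^{(4)}$. For $|I|=2^{-j}$ with $j<L$, set

$$\phi_I(u,t)=\frac{\chi_I(u)}{|I|\sqrt\alpha}\,\psi\Big(\frac{t-F_j(u)}{\alpha|I|}\Big),\qquad z=\frac{\kappa}{\sqrt m}\sum_I\xi_I\phi_I.$$

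Then $|z|\le C2^L/\sqrt m\le1$.

Obtain a 1-Lipschitz $f$ by following the construction of $F_L$, but stopping on any interval where the absolute slope exceeds $1/2$. By Kolmogorov's inequality, each $I$ is refined with probability at least $1/2$.

If $I$ is not refined, $\int_{t\le f}\phi_I$ does not depend on $\xi_I$. If it is, then on $I$ the difference $f-F_j$ is $\alpha\xi_I\Lambda_I$ plus conditionally centered terms, and is bounded by $\alpha|I|$. Since $\Phi'''(t)=t$ on $[-1,1]$,

$$\mathbb E\,\theta(\{t\le f\})\ge c\kappa\sqrt\alpha\sum_I|I|\ge c\sqrt L.\tag{8}$$

Let $z'$ be an independent copy of $z$, and put $X=m\int zz'$. The likelihood ratio against $z=0$ is $\mathcal L_z=\prod_i(1+Y_iz(X_i))$. By Cauchy–Schwarz, every predictor satisfies

$$\big(\mathbb E\,\theta(\hat p)\big)^2\le m\,\mathbb E_0\big\|\mathbb E_z[\mathcal L_zz]\big\|_2^2=\mathbb E\big[X(1+X/m)^m\big]\le\mathbb Ee^{2X}.\tag{9}$$

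It remains to show that $\mathbb Ee^{2X}=O(1)$.

### Reduction to a Branching Process

For an interval $J$ of level $j$, let $(a,b)$ be the endpoint values of the difference of the two level-$j$ curves, divided by $\alpha|J|$. Write $w=b-a$ and $\langle w\rangle=1+|w|$. The halves of $J$ have states

$$(2a,\ a+b+\zeta),\qquad(a+b+\zeta,\ 2b),\qquad \zeta=\xi_J-\xi_J'\in[-2,2].$$

Call $J$ *near* if the segment between $a$ and $b$ comes within $5$ of zero. Only near intervals have near descendants. Put $q_0(J)=1_{\rm near}\langle w\rangle^{-4}$.

For $I\subseteq J$ at relative depth $i$, we claim

$$\Big|\int\phi_I\phi_J'\Big|\le C4^{-i}\sqrt{q_0(J)},\tag{10}$$

where $\phi'_J$ belongs to the second copy. The supports are disjoint unless $J$ is near. Rescale $J$ to $[0,1]$, with vertical unit $\alpha|J|$. The integral becomes

$$2^i\int\chi_I(u)\chi(u)\,k(l(u))\,du,\qquad k(y)=\int\psi(2^it)\psi(t+y)\,dt,$$

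where $l$ is linear on $I$ with slope $w'=w+O(i)$. Four integrations by parts show that $k$ and a second antiderivative of $k$ are $O(2^{-5i})$. Two more, in $u$, bound the integral by $C2^{-3i}\langle w'\rangle^{-2}$. This gives (10).

Reveal the variables level by level, and group the terms of $X$ by their smaller interval $I$. At each level the groups are conditionally independent and centered. By (10), they have predictable bounds $b_I$ with $\sum_Ib_I^2\le C\kappa^4\sum_Jq_0(J)$.

Hoeffding's lemma gives $\mathbb E\exp(4X-8\sum b_I^2)\le1$. So Cauchy–Schwarz yields

$$(\mathbb Ee^{2X})^2\le\mathbb E\prod_J(1+\tau q_0(J)),\qquad \tau=C\kappa^4=Cc_0^4/L.\tag{11}$$

### A First-Moment Estimate

Put $r(a)=\max(1,|a|^{-1/8})$ and

$$q(a,b)=r(a)r(b)\,1_{\rm near}\Big(\langle w\rangle^{-4}+1_{|a+b|\le14}\langle w\rangle^{-3/2}\Big)\ge q_0 .$$

Let $G_n(a,b)$ be the expected sum of $q$ over the first $n$ generations, starting from $(a,b)$ on $[0,1]$. We claim that for $n\le L$,

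$$G_n(a,b)\le C\sqrt L\;r(a)r(b)\langle w\rangle^{-3/4}\,1_{\rm near}.\tag{12}$$

First consider $J\subseteq[\frac14,\frac34]$ at depth $j$. Its slope is within $2$ of $w+S$, where $S$ is a sum of $j-1$ independent copies of $\zeta$. Both its endpoint values are affine in the root's variable $\zeta$, with positive coefficients of order $2^j$. Nearness confines them to a range of length $O(\langle w+S\rangle)$.

Integrate out the root's variable, using $2r(a)r(b)\le r(a)^2+r(b)^2$. This gives

$$\mathbb Eq(J)\le C2^{-j}\,\mathbb E\langle w+S\rangle^{-3/2}\le C2^{-j}\min\big(j^{-1/2},\,j/\langle w\rangle\big),$$

because $S$ has density $O(j^{-1/2})$ and $|S|\le2j$.

Also, $J$ can be near only if $|a+wu|\le7$ for some $u\in J$. At most $C(1+2^j/\langle w\rangle)$ intervals qualify. So the middle half contributes at most $C\sqrt L/\langle w\rangle$ in total.

Every dyadic interval is of the form $[0,2^{-i}]$ or $[1-2^{-i},1]$, or lies in the middle half of such an interval. The interval $[0,2^{-i}]$ has left value $2^ia$ and slope $w+O(i)$. It can therefore be near only for

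$$i\le i_*=C\log(2+\langle w\rangle/|a|).$$

Its middle half contributes at most $C\sqrt L(1+i)/\langle w\rangle$. For $i\ge1$, its own term is at most $Cr(2^ia)(1+i)/\langle w\rangle$, since its right value has bounded density. These sum to at most

$$C\big(\sqrt L(1+i_*)^2+r(a)\big)/\langle w\rangle.$$

Since $(1+i_*)^2\le Cr(a)\langle w\rangle^{1/8}$, adding the root and the symmetric right side proves (12).

### The Exponential Moment

If both halves of an interval are near, then $|a+b|\le14$. For $|w|\le2$ this is immediate. For $|w|>2$ their slopes have the same sign, so their common endpoint value is within $5$ of zero.

Write $G_n^\pm$ for $G_n$ at the two halves. Then (12) gives

$$\mathbb E[G_n^+G_n^-]\le CLq,\qquad q_0\,\mathbb E[G_n^++G_n^-]\le C\sqrt L\,q.$$

Let $Z_n$ be the expected product of $1+\tau q_0$ over the first $n$ generations. We have $Z_0=1$. If $Z_n\le1+2\tau G_n$, then for small enough $c_0$,

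$$\begin{aligned}Z_{n+1}&\le(1+\tau q_0)\,\mathbb E\big[(1+2\tau G_n^+)(1+2\tau G_n^-)\big]\\&\le1+2\tau\,\mathbb E[G_n^++G_n^-]+\tau q\,(1+C\tau L)\ \le\ 1+2\tau G_{n+1}.\end{aligned}$$

The initial endpoint values are independent with bounded densities. So (11) is at most $1+C\tau\sqrt L=O(1)$. Together with (8) and (9), this proves the first bound of Theorem 2.

For $\mathcal H_k$, divide $\Omega$ into $h\times h$ tiles, with $h=\lfloor k/4\rfloor$. Any union of one monotone set per tile has perimeter at most $4h$.

In each tile use an independent copy of the prior, built for $m'=\lceil2m/h^2\rceil$ examples. Except with probability $h^2e^{-cm'}$, no tile receives more than $m'$ examples. Data from other tiles carry no information about its labels. Averaging over tiles gives excess error at least $c\sqrt{\log m'/m'}\ge ck\sqrt{\log m/m}$. ∎

## Appendix C: The Lower Bound for Gibbs Classifiers

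We use Shor's up-right matching bound [10], in its discrepancy form. For $N$ independent uniform points with independent random signs,

$$\mathbb E\sup_{A\in\mathcal M}\sum_i\varepsilon_i1_A(X_i)\ge c\sqrt N(\log N)^{3/4}.\tag{13}$$

This transfers to independent standard Gaussians on the cells of a large $n\times n$ grid. Take $N=n^2\lceil\log n\rceil$. With probability at least $1-N^{-2}$, each cell contains at most $C\log n$ points. Rounding a monotone set to the grid then changes its sum by $O(n\log n)$, which is of lower order than (13).

By Jensen's inequality, we may replace the signs by Gaussians, losing a constant, and then raise each cell's variance to $C\log n$. Thus the expected maximal sum of standard Gaussians over a monotone union of cells is at least $cn(\log n)^{3/4}$.

Take $h=1$ for general $\mathcal H\supseteq\mathcal M$, and $h=\lfloor k/4\rfloor$ for $\mathcal H_k$. Let $n\in[m^{1/4},2m^{1/4}]$ be a multiple of $h$. Let $g$ take independent standard Gaussian values on the cells of the $n\times n$ grid. Applying the preceding bound in each tile gives

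$$\omega:=\mathbb E\sup_{A\in\mathcal H}\int_Ag\ \ge\ c\,h\,(\log m)^{3/4}/n.$$

Put $\sigma=n/\sqrt m$, and generate labels as signs of $\sigma g(X)+\mathcal N(0,1)$. Then $z=\sqrt{2/\pi}\,\sigma g+O(\sigma^3|g|^3)$.

Give the predictor $\lceil2/\sigma^2\rceil$ of these Gaussian observations in every cell. From them it can simulate its training set, except with probability $n^2e^{-c/\sigma^2}$. The posterior mean of $g$ has the law of $\upsilon g$, for a constant $\upsilon\le\sqrt3/2$.

A Gibbs classifier is a mixture of members of $\mathcal H$, so it satisfies $\mathbb E\int g\hat p\le\upsilon\omega$. Its expected excess error is therefore at least

$$\sqrt{2/\pi}\,(1-\sqrt3/2)\,\sigma\omega-O(\sigma^3)\ \ge\ c\,h\,\frac{(\log m)^{3/4}}{\sqrt m}.$$

This completes the proof of Theorem 2. ∎
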